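\documentclass[letterpaper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\id}{\mathrm{id}}

\title{The Price of Binary Input Weights in Simple Cycle Reservoirs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A Simple Cycle Reservoir (SCR) is a recurrent network whose units form one ring with a single cycle weight and whose input weights are all $\pm1$. Fong, Li and Ti\v{n}o proved that real SCRs approximate every linear reservoir with contractive coupling $W$ to any accuracy $\epsilon$, using the cycle weight $\norm{W}$. Their proof uses a number of units of order at least $1/\epsilon$.

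We determine how far this can be improved. Fix the dimension of $W$ (at least two) and its norm, and put $E=\log(1/\epsilon)$. A ring with real input weights needs $O(E)$ units. With binary weights and many input channels (order $E/\log E$ is enough), the optimal worst-case size is $\Theta(E^2/\log E)$ at cycle weight $\norm{W}$, and $\Theta(E^{3/2}/\log E)$ when the cycle weight is free. The lower bounds hold for an explicit two-neuron target, against all sign patterns and all nonlinear readouts. The matching constructions have linear readouts. For a fixed $W$, the exponent $3/2$ occurs exactly when $W$ is neither invertible nor nilpotent, whereas two rings with different weights always need only $\Theta(E)$ units.
\end{abstract}

\maketitle

\section{Introduction}

In Reservoir Computing, an input stream drives a fixed dynamical system and only a memoryless readout is trained \cite{Jae01,MNM02}. Linear dynamics with polynomial readouts already approximate all time-invariant fading memory filters \cite{GO18}.

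Simple Cycle Reservoirs (SCRs) \cite{RT11} restrict the dynamics to a ring with one weight, and the input weights to signs. Ring architectures are attractive in hardware \cite{App11,Abe24}, where the number of units is a basic cost. Li, Fong and Ti\v{n}o \cite{LFT24} proved that every contractive linear reservoir can be approximated by a complex SCR, and also by a pair of real rings, called a Twin SCR. Fong, Li and Ti\v{n}o \cite[Theorem 12]{FLT25} then showed that one real ring is enough, with cycle weight equal to the norm $\lambda$ of the target coupling. At accuracy $\epsilon$ their proof passes through a ring with real input weights whose size is of order at least $1/\epsilon$. They shrink this intermediate ring by bipartite matching, but it must be enlarged again to make the input weights binary. Neither paper proves a lower bound, and we know of no other work on the number of units that binary weights require.

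We determine the order of this number. Write $E=\log(1/\epsilon)$ and $\gamma=\log(1/\lambda)$. For targets with $n\ge2$ states and $m$ inputs, where $nE/\log E\le m\le1/\epsilon$, the worst-case sizes for small $\epsilon$ are as follows, up to absolute constants.
\begin{center}
\begin{tabular}{llll}
\toprule
Input weights & Cycle weight & Number of units & \\
\midrule
real & $\lambda$ & at most $nE/\gamma$ & Remark \ref{rem.real}\\
$\pm1$ & $\lambda$ & $nE^2/(\gamma\log E)$ & Theorem \ref{thm.pre}\\
$\pm1$ & best possible & $nE^{3/2}/(\sqrt{\gamma}\log E)$ & Theorem \ref{thm.free}\\
\bottomrule
\end{tabular}
\end{center}
For fixed $m$ and cycle weight $\lambda$, we exhibit a two-neuron target whose optimal SCR has $(1+o(1))mE/\gamma$ units, although $(1+o(1))E/\gamma$ suffice with real weights (Theorem \ref{thm.fixed}). Finally, we classify the couplings for which one ring is as efficient as two (Theorem \ref{thm.twin}).

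The sign pattern may be tailored to the target, and the target has a bounded number of states, so dimension counting does not give these lower bounds. The obstruction is arithmetic. Any short ring with binary weights annihilates an input stream that, after rescaling, has small integer entries. If the cycle weight is large, a memoryless neuron detects the newest entry of this stream. If it is small, a leaky neuron detects the oldest entry. Balancing the two cases gives the exponent $3/2$.

The closest work outside reservoir computing concerns feedforward networks. Kilic, Sima and Bruck \cite{KSB22} use Siegel's lemma to limit constructions with small integer weights, and \cite{GL21,SRSP21} approximate with one-bit weights. In a ring, memory and numerical precision compete for the same units, and the rates above come from this competition.

\section{The setup}

We use the model of \cite{FLT25}, with the input bound normalized to one. Norms are Euclidean or operator norms unless marked otherwise.

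\begin{definition}
A \textbf{linear reservoir system} $(W,V,h)$ consists of a real $n\times n$ matrix $W$ with $\norm W<1$, a real $n\times m$ matrix $V$ and a continuous readout $h$ on $\R^n$. An \textbf{input stream} is a sequence $u=(u_t)_{t\le0}$ in the unit ball of $\R^m$. It produces the states and outputs
\[
x_t(u)=\sum_{k\ge0}W^kVu_{t-k},\qquad y_t(u)=h(x_t(u)).
\]
Two systems are \textbf{$\epsilon$-close} if their outputs differ by less than $\epsilon$ for all $u$ and $t$.
\end{definition}

\begin{definition}
An \textbf{SCR} of \textbf{size} $N$ and \textbf{cycle weight} $\mu\in(0,1)$ is a system $(\mu P,S,h')$, where $Pe_i=e_{i+1}$ for $i\in\Z/N\Z$ and $S\in\{-1,1\}^{N\times m}$. In a \textbf{Twin SCR} the coupling $\mu P$ is replaced by $\mu_1P_1\oplus\mu_2P_2$, for two such shifts of total size $N$. We allow $\mu_1\ne\mu_2$.
\end{definition}

\begin{definition}
Let $N_\mu(W,V,\epsilon)$ be the least size of an SCR with cycle weight $\mu$ that is $\epsilon$-close to $(W,V,\id)$. The \textbf{optimal sizes} at a prescribed and at a free cycle weight are
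\[
N_{\rm pre}=\sup_{W,V}N_\lambda(W,V,\epsilon),\qquad
N_{\rm free}=\sup_{W,V}\ \min_{0<\mu<1}N_\mu(W,V,\epsilon).
\]
The suprema run over $W\in\R^{n\times n}$ with $\norm W=\lambda$ and $V\in\R^{n\times m}$ with $\norm V\le1$.
\end{definition}

All SCRs constructed below have a linear readout $A$. Hence $(\mu P,S,h\circ A)$ is $\epsilon$-close to $(W,V,h)$ for every $1$-Lipschitz $h$, and its readout is $h$ with linearly transformed domain, as in \cite{FLT25}. Other continuous $h$ are handled by uniform continuity on bounded sets.

The \textbf{kernel} of a system $(W,V,A)$ with linear readout is the sequence $(AW^kV)_{k\ge0}$. The \textbf{distance} between kernels $H$ and $H'$ is $\sum_k\norm{H_k-H'_k}$. Systems whose kernels are at distance less than $\epsilon$ are $\epsilon$-close.

\textbf{Throughout, $n$ and $\lambda\in(0,1)$ are fixed, $\epsilon$ is sufficiently small in terms of them, and $1\le m\le1/\epsilon$.} We put
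\[
E=\log\frac1\epsilon,\quad \gamma=\log\frac1\lambda,\quad L=\frac E\gamma,\quad
B=\frac{E}{\log E},\quad m_*=\min\{m,nB\}.
\]
Thus $L$ is the memory length at accuracy $\epsilon$, and $B$ is the number of base-$E$ digits that this accuracy requires. The symbols $\lesssim$ and $\asymp$ hide absolute constants. The symbols $O$, $\Omega$, $\Theta$ and $o$ refer to $\epsilon\to0$. They may depend on $n$ and $\lambda$, and are otherwise uniform unless we say so.

\begin{remark}\label{rem.real}
With real input weights, a ring of weight $\lambda$ needs at most $\operatorname{rank}(V)(L+O(1))$ units. Write $V=\sum_{j=0}^{r-1}w_jv_j^\top$ with $r=\operatorname{rank}V$ and $\norm{w_j},\norm{v_j}\le1$. On a ring of $r\ell$ units, feed $v_j^\top u_t$ to unit $j\ell$, and read unit $j\ell+p$ with the weight $\lambda^{-p}W^pw_j$ for $0\le p<\ell$. The kernel equals $W^kV$ for $k<\ell$ and always has norm at most $n\lambda^k$. So $\ell=L+O(1)$ suffices.
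\end{remark}

\section{Limitations of Binary Input Coupling}

Call an input stream $u$ \textbf{invisible} to an SCR if it leaves the SCR in state $0$ at time $0$. Then $-u$ is invisible too. If the SCR is $\epsilon$-close to $(W,V,\id)$, both target states $\pm x_0(u)$ lie within $\epsilon$ of $h'(0)$. Therefore, whatever the readout,
\begin{equation}\label{eq.inv}
\Big\lVert\sum_{k\ge0}W^kVu_{-k}\Big\rVert<\epsilon\qquad\text{for every invisible }u.
\end{equation}
We find invisible streams by the pigeonhole argument of Siegel's lemma \cite{Sie29}.

\begin{lemma}\label{lem.siegel}
Let $q\ge2$, $\ell\ge1$ and $1\le m'\le m$ be integers, and let $\mathcal D$ be a nonempty subset of $\{0,\dots,q-1\}^{m'}\times\{0\}^{m-m'}$. Consider an SCR of cycle weight $\mu$ and size
\begin{equation}\label{eq.count}
N<\frac{\ell\log|\mathcal D|}{\log(m'\ell q)}.
\end{equation}
There are $0\le s<\ell$ and $f_0,\dots,f_s\in\mathcal D-\mathcal D$, with $f_0\ne0$ and $f_s\ne0$, such that
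\[
u_{-k}=\frac{\mu^{s-k}f_k}{q\sqrt{m'}}\quad(0\le k\le s),\qquad u_{-k}=0\quad(k>s)
\]
is an invisible input stream.
\end{lemma}

\begin{proof}
As $(g_0,\dots,g_{\ell-1})$ ranges over $\mathcal D^\ell$, each coordinate of $\sum_kP^kSg_k$ is an integer in a fixed interval of length $m'\ell(q-1)$. The sum thus takes at most $(m'\ell q)^N<|\mathcal D|^\ell$ values, and two distinct sequences give the same value. Subtract them and delete the zero terms at both ends. Since $P$ is invertible, we obtain $\sum_{k=0}^sP^kSf_k=0$ with $f_0,f_s\ne0$. We have $\norm{u_{-k}}\le1$, and the state at time $0$ is $\mu^s(q\sqrt{m'})^{-1}\sum_kP^kSf_k=0$.
\end{proof}

We now describe the hard target. Let $n\ge2$, $r=\lfloor n/2\rfloor\ge n/3$ and $q=\lceil E\rceil$. Let $V_q$ consist of the first $m$ columns of $[\,q^{-1}I_r\ \ q^{-2}I_r\ \ q^{-3}I_r\ \cdots]$, so that $\norm{V_q}^2\le1/3$. The target is
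\begin{equation}\label{eq.target}
x^{(1)}_t=V_qu_t,\qquad x^{(2)}_t=\lambda x^{(2)}_{t-1}+V_qu_t,
\end{equation}
with one idle coordinate added if $n$ is odd. It satisfies $\norm W=\lambda$ and $\norm V\le1$. Each of its two parts rules out one range of cycle weights.

\begin{lemma}\label{lem.lower}
Let $n\ge2$ and $\gamma\le\tau\le E^{2/3}$. Consider an SCR of size $N$ and cycle weight $\mu$.
\begin{enumerate}
\item If $\mu\ge e^{-\tau}$ and $N<m_*E/(100\tau)$, then some invisible stream satisfies $\norm{V_qu_0}\ge\epsilon^{7/8}$.
\item Suppose $\tau\ge2\gamma+4$ and $m\ge r\lceil\tau/\log E\rceil$. If $\mu\le e^{-\tau}$ and $N<nL\tau/(50\log E)$, then some invisible stream satisfies
\[
\Big\lVert\sum_{k\ge0}\alpha^kV_qu_{-k}\Big\rVert\ge\epsilon^{7/8}
\qquad\text{for all }\alpha\in\mathbb C\text{ with }|\alpha|=\lambda.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
By uniqueness of base-$q$ expansions, if $m'\le\min\{m,rp\}$ then $q^pV_q$ maps $\{0,\dots,q-1\}^{m'}\times\{0\}^{m-m'}$ injectively into $\{0,\dots,q^p-1\}^r$. The map is bijective if $m'=rp$. In both parts our parameters will satisfy $m'\ell q\le E^4$.

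(1) Take $p=\lceil B/4\rceil$, $m'=\min\{m,rp\}\ge m_*/12$ and $\ell=\lceil E/(2\tau)\rceil$. Let $\mathcal D$ contain all $q^{m'}$ admissible vectors. The right side of \eqref{eq.count} is at least $m'\ell/4\ge m_*E/(96\tau)$, so Lemma \ref{lem.siegel} applies. Injectivity gives $\norm{V_qf_0}\ge q^{-p}$, and $s\le E/(2\tau)$ gives $\mu^s\ge\epsilon^{1/2}$. Hence
\[
\norm{V_qu_0}\ge\frac{\epsilon^{1/2}}{q^{p+1}\sqrt{m'}}=\epsilon^{3/4+o(1)}\ge\epsilon^{7/8}.
\]

(2) Take $p=\lceil\tau/\log E\rceil$, $m'=rp$, $\ell=\lceil L/2\rceil$ and $Q=\lceil e^{\tau/2}\rceil\le q^p$. Let $\mathcal D$ be the preimage of $\{0,\dots,Q-1\}^r$ under the bijection above. The right side of \eqref{eq.count} is at least
\[
\frac{(L/2)\,r\,(\tau/2)}{4\log E}\ge\frac{nL\tau}{48\log E},
\]
so Lemma \ref{lem.siegel} applies again. The integer vectors $z_k=q^pV_qf_k$ satisfy $z_s\ne0$ and $\norm{z_k}_\infty\le e^{\tau/2}$. Put $\rho=\mu/\lambda\le e^{\gamma-\tau}\le e^{-\tau/2-2}$. The oldest term dominates:
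\[
\Big\lVert\sum_{k=0}^s\alpha^k\mu^{s-k}z_k\Big\rVert_\infty
\ge\lambda^s\Big(1-\frac{e^{\tau/2}\rho}{1-\rho}\Big)\ge\frac{\lambda^s}2\ge\frac{\epsilon^{1/2}}2 .
\]
Dividing by $q^{p+1}\sqrt{m'}=\epsilon^{-o(1)}$ proves the claim.
\end{proof}

\begin{remark}\label{rem.complex}
We used only that $P$ is a permutation matrix and that $S$ has entries in $\{0,\pm1\}$. Our lower bounds for one ring therefore hold for any number of rings with a common cycle weight. Separating real and imaginary parts shows that they also hold, up to a factor of two, for the complex SCRs of \cite{LFT24}.
\end{remark}

\section{From Delay Lines to SCR}

Our constructions cut the ring into stretches that act almost independently. Fix a cycle weight $\mu$.

\begin{definition}
A \textbf{delay line} of \textbf{length} $\ell$ and \textbf{gain} $\Gamma$ is a pair of polynomials $a(z)=\sum_pa_pz^p$ and $b(z)=\sum_ib_iz^i$ of degree less than $\ell$, where $a_p\in\R^n$, $\norm{a_p}\le\Gamma\mu^{-p}$ and $b_i\in\Z^{1\times m}$. Its kernel is
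\[
H_k=\mu^k\sum_ia_{i+k}b_i=\mu^k\,[z^k]\,a(z)b(1/z)\qquad(k\ge0),
\]
where $[z^k]$ extracts a coefficient. The line, and the polynomial $b$, are \textbf{ternary} if all entries of all $b_i$ lie in $\{0,\pm1\}$. The kernel of a family of lines is the sum of their kernels.
\end{definition}

\begin{lemma}\label{lem.pack}
Consider a finite family of ternary lines with lengths $\ell_j$ and gain $\Gamma$. Let $G\ge1$ be an integer and put $N_0=\sum_j(\ell_j+G)$. There is an SCR with cycle weight $\mu$, size $2N_0$ and linear readout whose kernel is within $N_0^2\sqrt m\,\Gamma\mu^G/(1-\mu)$ of the kernel of the family.
\end{lemma}

\begin{proof}
Place the lines around a ring of $N_0$ units, each followed by $G$ empty units. Give position $p$ of a line $(a,b)$ the input row $b_p$ and the readout column $a_p$, and give the empty units zero weights. This defines a ternary input matrix $T$ and a readout $A_0$, with kernel
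\[
\mu^kA_0P^kT=\sum_{i\in\Z/N_0\Z}\mu^k(A_0e_{i+k})(e_i^\top T).
\]
The terms whose path $i,i+1,\dots,i+k$ stays inside one line add up to the kernel of the family. In any other nonzero term, the path crosses $G$ empty units and then runs to some position $p$ of the next line. Thus $k\ge G+p$, and the term has norm at most $\sqrt m\,\Gamma\mu^{k-p}$. Summing over $k$ for each of the at most $N_0^2$ pairs of endpoints gives the stated error.

We remove the zeros by averaging sign matrices, as in \cite{LFT24}. Write $T=(S_1+S_2)/2$ with $\pm1$ matrices $S_1,S_2$, and stack these to form $S$. If $P'$ is the shift on $2N_0$ units and $F=[\,I\ \ I\,]$, then $FP'=PF$. So $A=A_0F/2$ satisfies $AP'^kS=A_0P^kT$.
\end{proof}

We will mostly use the following instance of the lemma:
\begin{equation}\label{eq.pack}
\begin{gathered}
\text{if }\mu\le e^{-\tau}\le\lambda,\ \ \Gamma=\epsilon^{-2},\ \ G=\lceil4E/\tau\rceil\ \text{ and }\ N_0\le E^3,\\
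\text{then the error is at most }E^6\epsilon^{3/2}/(1-\lambda)=o(\epsilon).
\end{gathered}
\end{equation}

Binary expansion would turn an integer weight into one ternary line per bit. Matching Lemma \ref{lem.lower} requires a line to carry many bits. We spread a weight over a Sidon set, that is, a set whose nonzero differences are all distinct. The unwanted echoes then never overlap, so a second ternary line can cancel them. Our set is a simplified form of the one of Erd\H{o}s and Tur\'an \cite{ET41}.

\begin{lemma}\label{lem.sidon}
Let $K\ge2$ and $J\ge1$ be integers. Let $(a,b)$ be a line of length $\ell$ and gain $\Gamma$, with $\deg b<d\le\ell$ and all entries of $b$ of modulus less than $K^J$. Its kernel equals that of a family of $2J$ ternary lines of length $\ell+4K^3d$ and gain $K^J\Gamma$.
\end{lemma}

\begin{proof}
Expand $b=\sum_{j=0}^{J-1}K^jb^{(j)}$, where $\deg b^{(j)}<d$ and the entries of $b^{(j)}$ have modulus less than $K$. The lines $(K^ja,b^{(j)})$ have gain $K^{J-1}\Gamma$, so it suffices to treat $J=1$. We can then write $b=\sum_{t=0}^{K-1}c_t$ with ternary polynomials $c_t$ of degree less than $d$.

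Put $\sigma_t=t+2Kt^2$ for $0\le t<K$, and $Z=2K^3$, so that $0\le\sigma_t<Z$. For $s\ne t$, the difference $\sigma_s-\sigma_t$ determines $(s,t)$. Indeed, its residue modulo $2K$ gives $s-t$, and it then gives $s^2-t^2$ and hence $s+t$. Define
\begin{align*}
a'(z)&=a(z)\sum_sz^{d\sigma_s}, & b'(z)&=\sum_tz^{d\sigma_t}c_t(z),\\
a''(z)&=-z^{dZ}a(z), & b''(z)&=\sum_{s\ne t}z^{d(Z+\sigma_t-\sigma_s)}c_t(z).
\end{align*}
In each of $b'$ and $b''$ the summands are shifted by distinct multiples of $d$, so both are ternary. All four degrees are less than $\ell+2dZ$. Since $\mu<1$, both lines have gain $K\Gamma$. Finally, the terms with $s\ne t$ cancel in
\[
a'(z)b'(1/z)+a''(z)b''(1/z)=a(z)\sum_tc_t(1/z)=a(z)b(1/z).\qedhere
\]
\end{proof}

\section{Optimal Size at a Prescribed Cycle Weight}

We first approximate kernels that decay at least as fast as the ring does.

\begin{lemma}\label{lem.fast}
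Let $\gamma\le\tau\le E^{2/3}$, $\mu\le e^{-\tau}$ and $\norm V\le1$. Let $\Pi$ be a real $n\times n$ matrix with $\norm{W^k\Pi}\le\mu^k/\epsilon$ for all $k\ge0$. Then $(W^k\Pi V)_k$ is within $o(\epsilon)$ of the kernel of a family of $\lesssim m_*$ ternary lines of length $\lesssim E/\tau$ and gain $\epsilon^{-2}$.
\end{lemma}

\begin{proof}
Let $\ell=\lceil3E/\tau\rceil$. Discarding the terms with $k\ge\ell$ costs at most $\epsilon^2/(1-\lambda)$. If $m\le nB$, the remaining kernel is that of the $m$ ternary lines
\[
a_p=\mu^{-p}W^p\Pi Ve_j\quad(p<\ell),\qquad b(z)=e_j^\top,
\]
which have gain $1/\epsilon$.

If $m>nB$, round the entries of $\epsilon^{-3}V$ toward zero to get an integer matrix $C$. Replacing $V$ by $\epsilon^3C$ costs at most $\epsilon^2\sqrt{nm}/(1-\lambda)=o(\epsilon)$. What remains is the kernel of the $n$ lines
\[
a_p=\epsilon^3\mu^{-p}W^p\Pi e_j\quad(p<\ell),\qquad b(z)=e_j^\top C,
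\]
which have gain $\epsilon^2$. Apply Lemma \ref{lem.sidon} with $d=1$, $K=\lceil E^{1/9}\rceil$ and the least $J$ such that $K^J>\epsilon^{-3}$. We get $2nJ\lesssim nB$ ternary lines of gain $K/\epsilon\le\epsilon^{-2}$. Their length is $\lesssim E/\tau$, since $K^3\le8E^{1/3}\le8E/\tau$.
\end{proof}

This gives the optimal quantitative form of \cite[Theorem 12]{FLT25}.

\begin{theorem}\label{thm.pre}
For $n\ge2$,
\[
N_{\rm pre}\asymp m_*L=\frac E\gamma\,\min\Big\{m,\frac{nE}{\log E}\Big\}.
\]
\end{theorem}

\begin{proof}
For the upper bound, apply Lemma \ref{lem.fast} with $\tau=\gamma$, $\mu=\lambda$ and $\Pi=I$, and then Lemma \ref{lem.pack} in the form \eqref{eq.pack}. For the lower bound, take the target \eqref{eq.target}. By Lemma \ref{lem.lower}(1) with $\tau=\gamma$, every SCR of weight $\lambda$ and size less than $m_*L/100$ violates \eqref{eq.inv}.
\end{proof}

For a fixed number of inputs we can find the leading constant, with a target that does not depend on $\epsilon$. The additional ingredient is Liouville's classical norm estimate.

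\begin{theorem}\label{thm.fixed}
Fix $m$, and let
\[
W=\begin{bmatrix}0&0\\0&\lambda\end{bmatrix},\qquad
V=\begin{bmatrix}v^\top\\v^\top\end{bmatrix},\qquad
v=\frac1{3\sqrt m}\big(2^{j/m}\big)_{j=0}^{m-1}.
\]
Then $N_\lambda(W,V,\epsilon)/L\to m$ as $\epsilon\to0$. With real input weights, $L+O(1)$ units suffice.
\end{theorem}

\begin{proof}
The last claim is Remark \ref{rem.real}. Fix $\eta\in(0,1)$. Asymptotic notation in this proof may depend on $m$ and $\eta$.

Let $q=\lceil e^{\sqrt E}\rceil$. If $f\in\Z^m$ is nonzero with entries of modulus less than $q$, then $\sum_jf_j2^{j/m}$ is a nonzero algebraic integer, because $z^m-2$ is irreducible. Its images under the $m$ embeddings of $\mathbb Q(2^{1/m})$ have modulus at most $2mq$, and their product is a nonzero integer. Hence $|v^\top f|\ge(2mq)^{1-m}/(3\sqrt m)=\epsilon^{o(1)}$.

Apply Lemma \ref{lem.siegel} with $m'=m$, $\mathcal D=\{0,\dots,q-1\}^m$ and $\ell=\lceil(1-\eta)L\rceil$. The right side of \eqref{eq.count} is $(1-\eta+o(1))mL$. Any smaller SCR of weight $\lambda$ has an invisible stream with $|v^\top u_0|\ge\epsilon^{1-\eta+o(1)}$, contrary to \eqref{eq.inv}.

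Conversely, let $\ell=\lceil(1+\eta)L\rceil$ and $N=m\ell$. Let $T$ have the columns $e_{j\ell}$ for $0\le j<m$, and put $S=2T-\mathbf 1\mathbf 1^\top$. Let column $j\ell+p$ of $A$ be $\lambda^{-p}W^pVe_j$ for $0\le p<\ell$, and then alter the last column so that $A\mathbf 1=0$. All columns of $A$ have norm at most $N$. The SCR $(\lambda P,S,A/2)$ has kernel $\lambda^kAP^kT$. This equals $W^kV$ for $k\le\ell-2$ and always has norm at most $\lambda^kN\sqrt m$. The error is $O(N\lambda^\ell)=o(\epsilon)$. Since $\eta$ was arbitrary, the theorem follows.
\end{proof}

\section{Optimal Size at a Free Cycle Weight}

A smaller cycle weight shortens the lines in Lemma \ref{lem.fast}, but leaves a part of the target that decays more slowly than the ring. The next lemma separates the two parts, uniformly over all $W$ with $\norm W=\lambda$. Put
\[
\tau_0=\max\big\{3(n+1),\ \gamma,\ (80(n+1)\gamma)^4\big\}.
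\]

\begin{lemma}\label{lem.split}
Let $\tau_0\le\tau\le E^{2/3}$ and $\omega=\tau/(3n+3)$. There is $\mu\in[e^{-2\tau},e^{-\tau}]$ with the following property. Let $\Pi$ be the spectral projection of $W$ for the eigenvalues of modulus less than $\mu$. Let $Y$ equal $\mu W^{-1}$ on the range of $I-\Pi$, and $0$ on the range of $\Pi$. Then $\Pi$ and $Y$ are real, and
\[
\norm{W^k\Pi}\le\mu^k/\epsilon\quad(k\ge0),\qquad
\norm{Y^k}\le e^{-\omega k}/\epsilon\quad(k\ge1).
\]
\end{lemma}

\begin{proof}
This is a resolvent estimate, given in Appendix \ref{app.split}.
\end{proof}

On the slow part, moving an input one unit along a line can be made to multiply its effect by $W/\mu$. We therefore expand $V$ in the base $W/\mu$ and store all its digits along the same lines. This is a matrix version of R\'enyi's $\beta$-expansions \cite{Ren57}, which were used for coarse quantization in \cite{DDGV06}.

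\begin{lemma}\label{lem.slow}
In the setting of Lemma \ref{lem.split}, let $\norm V\le1$. Then $(W^k(I-\Pi)V)_k$ is within $o(\epsilon)$ of the kernel of a family of $\lesssim n\tau/\log\tau$ ternary lines of length $\lesssim L$ and gain $\epsilon^{-2}$.
\end{lemma}

\begin{proof}
Put $X_0=V$. For $i\ge1$ write
\[
\mu^{-1}WX_{i-1}=D_i+X_i,
\]
where the integer matrix $D_i$ is the left side rounded entrywise toward zero. All entries of all $X_i$ lie in $[-1,1]$. The entries of $D_i$ thus have modulus at most $\sqrt n/\mu<e^{3\tau}$. Multiply the recursion by $Y^i$, and use $YW=WY=\mu(I-\Pi)$ and $Y\Pi=\Pi Y=0$. The sum over $i$ telescopes to
\[
(I-\Pi)V=\sum_{i=1}^dY^iD_i+Y^dX_d .
\]
We take $d=\lceil3E/\omega\rceil\le10(n+1)E/\tau$, so that $\norm{Y^d}\le\epsilon^2$ and $\norm{Y^dX_d}\le\epsilon^2\sqrt{nm}$.

Let $\ell=d+\lceil3L\rceil$, and consider the $n$ lines
\[
a_p=\mu^{-p}W^pY^de_j\quad(0\le p<\ell),\qquad b_i=e_j^\top D_{d-i}\quad(0\le i<d).
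\]
They have gain $1$. Since $\mu^{-i}W^iY^d=Y^{d-i}$ for $i<d$, the kernel of this family is
\[
H_k=W^k\sum_{0\le i<\min\{d,\,\ell-k\}}Y^{d-i}D_{d-i}.
\]
For $k\le3L$ all $d$ terms are present, and $\norm{H_k-W^k(I-\Pi)V}\le\lambda^k\epsilon^2\sqrt{nm}$. For $k>3L$ this difference is at most
\[
\lambda^k\big(d\,\epsilon^{-1}e^{3\tau}\sqrt{nm}+1+\epsilon^{-1}\big)\le\lambda^k\epsilon^{-3/2-o(1)}.
\]
As $\lambda^{3L}=\epsilon^3$, the total error is $o(\epsilon)$.

Apply Lemma \ref{lem.sidon} with $K=\lceil\tau^{1/4}\rceil$ and the least $J$ such that $K^J\ge e^{3\tau}$. We get $2nJ\lesssim n\tau/\log\tau$ ternary lines of gain $Ke^{3\tau}\le\epsilon^{-2}$. Their length is $\lesssim L$, because $K^3d\le80(n+1)E\tau^{-1/4}\le L$ by the choice of $\tau_0$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm.free}
Let $n\ge2$. There is $m_0=m_0(n,\lambda)$ such that, for $m\ge m_0$,
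\[
E\sqrt{\frac{nm_*}{\gamma\log E}}\ \lesssim\ N_{\rm free}\ \lesssim\ E\sqrt{\frac{nm_*}{\gamma\log m_*}}.
\]
The two sides agree up to an absolute constant when $m\ge\sqrt E$. In particular,
\[
N_{\rm free}\asymp\frac{nE^{3/2}}{\sqrt\gamma\,\log E}\qquad\text{for }m\ge\frac{nE}{\log E}.
\]
\end{theorem}

\begin{proof}
Let $\tau_0\le\tau\le E^{2/3}$, and take $\mu$ and $\Pi$ from Lemma \ref{lem.split}. Place the lines of Lemmas \ref{lem.fast} and \ref{lem.slow} on one ring using \eqref{eq.pack}. The total error is $o(\epsilon)$, and $G\lesssim E/\tau\le L$. Hence
\begin{equation}\label{eq.size}
\min_\mu N_\mu(W,V,\epsilon)\lesssim\frac{m_*E}{\tau}+\frac{nL\tau}{\log\tau}.
\end{equation}
Choose $\tau=\sqrt{\gamma m_*\log(m_*)/n}$, which is $O(\sqrt E)$. If $m_0\ge n$ is large enough, then $\tau\ge\max\{\tau_0,m_*^{1/3}\}$, and \eqref{eq.size} gives the upper bound.

For the lower bound take the target \eqref{eq.target} and $\tau=\sqrt{\gamma m_*\log(E)/n}$. For small $\epsilon$ we have $2\gamma+4\le\tau\le\sqrt{\gamma E}\le E^{2/3}$. Since $m\ge n$, we also have
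\[
r\Big\lceil\frac{\tau}{\log E}\Big\rceil\le\frac12\sqrt{\frac{\gamma nm}{\log E}}+\frac n2\le m .
\]
Whatever the cycle weight, one part of Lemma \ref{lem.lower} therefore applies. Together with \eqref{eq.inv}, it shows that an $\epsilon$-close SCR has size at least
\[
\frac1{100}\min\Big\{\frac{m_*E}{\tau},\frac{nL\tau}{\log E}\Big\}
=\frac E{100}\sqrt{\frac{nm_*}{\gamma\log E}}.\qedhere
\]
\end{proof}

\begin{remark}
The saving over Theorem \ref{thm.pre} requires very large linear readouts. For the target \eqref{eq.target} with $m\ge nB$, Lemma \ref{lem.lower} forces every $\epsilon$-close SCR of size $O(E^{3/2}/\log E)$ to have $\log(1/\mu)=\Theta(\sqrt E)$. An impulse in the first channel at lag $k=\lfloor L/2\rfloor$ gives $\mu^k\norm A\sqrt N\ge\lambda^k/q-\epsilon$, so $\norm A\ge\exp(\Omega(E^{3/2}))$. In the construction for Theorem \ref{thm.pre}, every readout column has norm at most $\lceil E^{1/9}\rceil$.
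\end{remark}

\section{From Twin SCR to SCR}

The results of \cite{LFT24} and \cite{FLT25} show that one real ring is as expressive as two. We now compare their sizes. Fix an $n\times n$ matrix $W$ with $\norm W=\lambda$. Let $N_1(W,\epsilon)$ be the supremum of $\min_\mu N_\mu(W,V,\epsilon)$ over all $m\le1/\epsilon$ and all $V\in\R^{n\times m}$ with $\norm V\le1$. Define $N_2(W,\epsilon)$ in the same way for Twin SCRs, with both cycle weights free.

\begin{theorem}\label{thm.twin}
As $\epsilon\to0$, with constants depending on $W$, we have $N_2(W,\epsilon)=\Theta(E)$ and
\[
N_1(W,\epsilon)=
\begin{cases}
\Theta(E)&\text{if $W$ is invertible or nilpotent},\\
\Theta(E^{3/2}/\log E)&\text{otherwise}.
\end{cases}
\]
\end{theorem}

\begin{proof}
\emph{Both sizes are $\Omega(E)$.} Let $m=\lfloor\epsilon^{-1/2}\rfloor$, and let $V$ have the columns $jm^{-3/2}e_1$ for $1\le j\le m$. Then $\norm V\le1$. If $2^N<m$, two columns of $S$ coincide, say columns $i$ and $j$. The impulse $u_0=(e_i-e_j)/2$ is invisible, and $\norm{Vu_0}\ge\epsilon^{3/4}/2$. This contradicts \eqref{eq.inv}, which holds equally for Twin SCRs.

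\emph{Invertible $W$.} Choose a constant $\tau\ge\tau_0$ such that all eigenvalues of $W$ exceed $e^{-\tau}$ in modulus. Then $\Pi=0$ in Lemma \ref{lem.split}, so Lemma \ref{lem.slow} and \eqref{eq.pack} give an SCR of size $O(E)$.

\emph{Nilpotent $W$.} Take $\mu=\epsilon^3$, and let $C$ be $\epsilon^{-2}V$ rounded toward zero. Since $W^n=0$, the $n$ lines with $a_p=\epsilon^2\mu^{-p}W^pe_j$ for $p<n$ and $b(z)=e_j^\top C$ give the target kernel up to $n\epsilon^2\sqrt{nm}=o(\epsilon)$. Lemma \ref{lem.sidon} with $K=2$ and $d=1$ turns them into $O(E)$ ternary lines of length $n+32$ and gain $2$. Lemma \ref{lem.pack} with $G=1$ gives an SCR of size $O(E)$, with a further error $O(E^2\epsilon^{5/2})$. This argument also covers $W=0$.

\emph{Two rings.} We have $\R^n=\ker W^n\oplus\operatorname{ran}W^n$. The restriction of $W$ to the first summand is nilpotent, its restriction to the second is invertible, and both have norm at most $\lambda$. Split $V=V'+V''$ accordingly. Then $\norm{V'},\norm{V''}\le\kappa$ for some $\kappa=\kappa(W)\ge1$. Apply the two preceding constructions to $V'/\kappa$ and $V''/\kappa$ at accuracy $\epsilon/(2\kappa)$, using one unread unit for a trivial summand. Add the two outputs and multiply by $\kappa$. This Twin SCR has size $O(E)$.

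\emph{One ring in the remaining case.} The upper bound is \eqref{eq.size} with $\tau=\sqrt E$. For the lower bound, $W$ has nonzero left eigenvectors with $\xi_0W=0$ and $\xi_1W=\alpha\xi_1$, where $\alpha\ne0$ may be complex. As $\R^n$ is not a union of two proper subspaces, some unit vector $w\in\R^n$ has $\xi_0w\ne0$ and $\xi_1w\ne0$. Take $m=\lceil2B\rceil$ and $V=wV_q$, where $V_q$ is formed with $r=1$. The target state satisfies
\[
\xi_0x_0(u)=(\xi_0w)\,V_qu_0,\qquad
\xi_1x_0(u)=(\xi_1w)\sum_{k\ge0}\alpha^kV_qu_{-k}.
\]
Apply Lemma \ref{lem.lower} with $(n,\lambda)$ replaced by $(2,|\alpha|)$ and with $\tau=\sqrt E$. For a small constant $c=c(W)>0$, every SCR of size less than $cE^{3/2}/\log E$ has an invisible stream with $\norm{x_0(u)}=\Omega(\epsilon^{7/8})$. This contradicts \eqref{eq.inv}.
\end{proof}

By Remark \ref{rem.complex}, the second ring reduces the order of the size only because it brings a second cycle weight.

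\section{Conclusion}

The universality theorem for real SCRs holds with polylogarithmically many units, but in general not with the $O(\log(1/\epsilon))$ units that suffice for real input weights. With many input channels, the optimal size has order $\log^2(1/\epsilon)/\log\log(1/\epsilon)$ when the norm of the coupling is preserved. The best cycle weight lowers the exponent to $3/2$, and no sign pattern or readout lowers it further. For each fixed coupling, a second ring with its own weight restores the logarithmic rate.

One range is not fully settled. When the cycle weight is free and $\log m=o(\log E)$, the bounds of Theorem \ref{thm.free} differ by the factor $\sqrt{\log E/\log m}$. In particular, we do not know how the optimal size at a free cycle weight depends on a fixed $m$ as $\epsilon\to0$.

\appendix
\section{Proof of Lemma \ref{lem.split}}\label{app.split}

\begin{proof}
The interval $[\tau,2\tau]$ contains $n+1$ disjoint open intervals of length $3\omega$. One of them, say $(\theta,\theta+3\omega)$, contains $\log(1/|\alpha|)$ for no nonzero eigenvalue $\alpha$ of $W$. Put
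\[
\nu=e^{-\theta-\omega},\qquad\mu=e^{-\theta-2\omega}.
\]
Since $\omega\ge1$, every eigenvalue has modulus at most $\mu/2$ or at least $2\nu$. Both groups of eigenvalues are closed under conjugation, so $\Pi$ and $Y$ are real.

Every point $\zeta$ of the circles $|\zeta|=\mu$ and $|\zeta|=\nu$ is at distance at least $\mu/2$ from the spectrum. The modulus of a determinant is the product of the singular values, so on these circles
\[
\norm{(\zeta I-W)^{-1}}\le\frac{\norm{\zeta I-W}^{n-1}}{|\det(\zeta I-W)|}
\le2^{n-1}(2e^{2\tau})^n\le\frac1\epsilon .
\]
The last step holds for small $\epsilon$ because $\tau\le E^{2/3}$. Expanding the resolvent in a Neumann series on each of the two spectral subspaces gives
\begin{align*}
W^k\Pi&=\frac1{2\pi i}\oint_{|\zeta|=\mu}\zeta^k(\zeta I-W)^{-1}\,d\zeta&&(k\ge0),\\
Y^k&=-\frac{\mu^k}{2\pi i}\oint_{|\zeta|=\nu}\zeta^{-k}(\zeta I-W)^{-1}\,d\zeta&&(k\ge1).
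\end{align*}
Hence $\norm{W^k\Pi}\le\mu^{k+1}/\epsilon\le\mu^k/\epsilon$ and $\norm{Y^k}\le\nu(\mu/\nu)^k/\epsilon\le e^{-\omega k}/\epsilon$.
\end{proof}

\end{document}
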